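# Mode Collapse Caused by the Kernel Dual Update: Limits of the Lagrangian Approach to GAN Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Wang and Ge (2018) view GAN training as a primal-dual method, and add a kernel term with a dual step size $\alpha$ to the generator loss in order to avoid mode collapse. We study their algorithm in continuous time, with expected gradients and an optimal discriminator. For natural-gradient training on finite data sets, we prove that it converges for all data and all positive initializations if and only if $\alpha\le2$. For every $\alpha>2$ and every fixed bandwidth, there is a data set on which an open set of initializations collapses to one point at a doubly exponential rate. Among GAN variants whose dual gradient increases strictly with the density ratio, only those where it is affine tolerate every $\alpha$. For a generator that moves its samples on a torus of dimension at least three, with a fixed bandwidth, no positive $\alpha$ is safe: for generic smooth data, a point mass forms from smooth initializations arbitrarily close to the data in total variation. Standard GAN training converges in both settings, so the collapse is caused by the term designed to prevent it.

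## 1 Introduction

A generative adversarial network (GAN) fits a generated distribution $q$ to a data distribution $p$ by solving

$$\min_q\max_D\ \mathsf E_p\log D+\mathsf E_q\log(1-D)$$

(Goodfellow et al., 2014). Its best-known failure is mode collapse, in which $q$ covers only part of the data.

Chen, Wang and Ge (2018) identified this game with the Lagrangian of a convex program whose dual variables are the generated probabilities. They proved that exact primal-dual subgradient steps drive $q$ to $p$. A generator cannot take the dual step directly, so their Algorithm 1 adds a loss that pulls a kernel estimate of $q$ toward the result of that step. They supported the algorithm with a toy example and experiments, and proposed it for the $f$-GAN family (Nowozin et al., 2016) as well. Their theorem concerns the exact steps. Whether it extends to the algorithm has, to our knowledge, not been determined.

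Training without the kernel term is now well understood when the discriminator is optimal. Huang and Zhang (2023) proved convergence of the flow that moves samples, for bounded initial density ratios. Carrillo et al. (2024) proved exponential convergence of well-posed natural-gradient flows of $f$-divergences. We borrow from them the idea of measuring progress with a divergence other than the one being minimized. Neither result covers the kernel term, which in general destroys the gradient structure. The counterexamples of Mescheder et al. (2018) and Becker et al. (2022) use a discriminator that is restricted or lags behind the generator. Ours is exactly optimal at all times.

One of our constructions uses the fact that very fast diffusion cannot spread a point mass (Brezis and Friedman, 1983). Carrillo et al. (2022) showed that a given radial drift can then create a point mass, starting from data above a stationary profile, and Carrillo et al. (2023) treated nonlocal aggregation. We use the same kind of initial data. In our problem there is no symmetry, and the drift is produced by the discriminator and vanishes at $q=p$. The main work is to show that it sustains itself.

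In this paper, we determine how far the convergence theorem carries over to the algorithm. All results concern continuous time, expected gradients and an optimal discriminator. The negative results use a fixed bandwidth. The contributions are as follows:

- On a finite data set, natural-gradient training converges from every positive initialization when $\alpha\le2$, under any bandwidth schedule. For $\alpha<2$ we give an explicit exponential rate (Theorem 1).
- The constant 2 cannot be improved. For each $\alpha>2$, an explicit set of equally weighted points produces total collapse (Theorem 2). With a slightly clipped discriminator, no smooth parameterization of the generator escapes (Claim 1).
- The threshold is also 2 for the KL, reverse KL and Hellinger variants. Among strictly increasing dual gradients, exactly the affine ones are safe for all $\alpha$ (Theorem 3).
- If the generator moves its samples on a torus of dimension at least three, every $\alpha>0$ fails for generic smooth data, from an open set of initializations. For small $\alpha$, the collapsed mass can be arbitrarily close to one (Theorem 4).

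## 2 The Generator Update as a Flow

We first recall the algorithm. Let $k(x)=e^{-|x|^2/\sigma^2}$, and let $f_1$ be the constraint function of the GAN variant. For the original GAN, $f_1(D)=\log(2(1-D))$. Given data samples $x_i$ and noise samples $z_j$, put

$$\hat q_\theta(x)=\frac1{m_2}\sum_{j=1}^{m_2}k(G_\theta(z_j)-x),\qquad \tilde q(x_i)=\hat q_\theta(x_i)-\alpha f_1(D(x_i)).$$

With $D$ and $\tilde q$ frozen, the generator takes one gradient step on

$$\frac1{m_2}\sum_{j=1}^{m_2}f_1(D(G_\theta(z_j)))+\frac1{m_1}\sum_{i=1}^{m_1}\big(\tilde q(x_i)-\hat q_\theta(x_i)\big)^2 .$$

At the current parameters the residual equals $-\alpha f_1(D(x_i))$. Hence the second sum has gradient $\frac{2\alpha}{m_1}\sum_i f_1(D(x_i))\nabla_\theta\hat q_\theta(x_i)$.

Write $r=q/p$. At the optimal discriminator, the dual gradient $f_1(D)$ is a function $\varphi(r)$. For the original GAN, $D=1/(1+r)$ and

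$$\varphi(r)=\log\frac{2r}{1+r}.\tag{1}$$

We often abbreviate $\varphi(r(x))$ to $\varphi$. The expected gradient is $\nabla_\theta\mathsf E_{q_\theta}V$ with $V$ frozen, where

$$V=\varphi+\lambda T\varphi,\qquad \lambda=2\alpha,\qquad Tf(y)=\mathsf E_{x\sim p}\,k(y-x)f(x).\tag{2}$$

Standard GAN training is the case $\alpha=0$.

We consider two models of a generator with unlimited capacity. On a finite set, the generator changes probabilities by the *reweighting flow*

$$\dot q_i=-q_i(V_i-\mathsf E_qV).\tag{3}$$

This is natural gradient descent for a softmax generator. Up to a time scale, it is also ordinary gradient descent for $q_i=\theta_i^2/|\theta|^2$. In a continuous space, each sample moves with velocity $-\nabla V$, as in Huang and Zhang (2023). This gives the *transport flow*

$$\partial_tq=\nabla\cdot(q\nabla V).\tag{4}$$

## 3 Training on a Finite Data Set

As in Chen et al. (2018), the data and the generated samples lie in the same finite set. We assume that all $p_i$ and $q_i(0)$ are positive.

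### 3.1 Convergence for $\alpha\le2$

The proof uses only that $\varphi$ is nondecreasing, locally Lipschitz, and satisfies, for some $a>0$,

$$a(1-1/r)\le\varphi(r)\le a(r-1)\qquad(r>0).\tag{5}$$

For (1) this holds with $a=1/2$. The upper bound follows from concavity. The lower bound is $-\log x\ge1-x$ at $x=(1+1/r)/2$. Define

$$\Phi(r)=\int_1^r\frac{\varphi(s)}s\,ds,\qquad\Psi(q)=\mathsf E_p\Phi(r).$$

**Theorem 1.** *Let $\varphi$ be as above and $0\le\alpha\le2$. For every finite data set, every piecewise continuous bandwidth schedule $\sigma(t)>0$ and every positive $q(0)$, the flow (3) converges to $p$. For the original GAN,*

$$\mathrm{TV}(q(t),p)^2\le4\Psi(q(0))\exp\left(-\frac{(2-\alpha)\,t}{4(1+\log(1/p_{\min}))}\right),\qquad p_{\min}=\min_ip_i .$$

**Proof:** At each time the kernel matrix is positive semidefinite with unit diagonal. It is therefore the Gram matrix of unit vectors $\xi_i$. Put $\mu=\mathsf E_p[\varphi\xi]$, so that $V_i=\varphi_i+\lambda\langle\xi_i,\mu\rangle$. By (3),

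$$\begin{aligned}\dot\Psi&=-\mathsf E_p[\varphi V]+\mathsf E_p\varphi\;\mathsf E_qV\\
&=-\mathsf E_p\varphi^2+\mathsf E_p\varphi\;\mathsf E_q\varphi-\lambda|\mu|^2+\lambda\,\mathsf E_p\varphi\,\langle\mathsf E_q\xi,\mu\rangle .\end{aligned}$$

Condition (5) gives $\mathsf E_p\varphi\le0\le\mathsf E_q\varphi$, so the second term is nonpositive. Since $|\mathsf E_q\xi|\le1$, the last two terms sum to at most $\lambda(\mathsf E_p\varphi)^2/4$. Thus, for every $\alpha\ge0$,

$$\dot\Psi\le-\mathsf E_p\varphi^2+\frac\alpha2(\mathsf E_p\varphi)^2.\tag{6}$$

For $\alpha\le2$ the right side is at most $-\mathrm{Var}_p\varphi$. By (5), $\varphi(r)$ has the sign of $r-1$. Hence both $\Psi$ and $\mathrm{Var}_p\varphi$ are positive unless $q=p$. Also $\Phi(r)\to\infty$ as $r\to0$, so the sublevel sets of $\Psi$ are compact in the open simplex, and the solution is global. If $\Psi$ had a positive limit, $\mathrm{Var}_p\varphi$ would be bounded away from zero and $\Psi$ would become negative. Therefore $\Psi\to0$ and $q\to p$.

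For the rate, let $\ell=\log r$, so that $d\varphi/d\ell=1/(1+r)$. For $\ell\le0$ this gives $|\varphi|\ge|\ell|/2$ and $\Phi\ge\ell^2/4$. For $\ell\ge0$, (5) gives $\varphi\ge\ell/(2(1+\ell))$. Monotonicity gives $\Phi\le\ell\varphi$, and $\ell\le\log(1/p_{\min})$. Hence

$$\Psi\le2(1+\log(1/p_{\min}))\,\mathsf E_p\varphi^2 .$$

By (6), $\dot\Psi\le-(1-\alpha/2)\mathsf E_p\varphi^2$, so $\Psi$ decays at the stated rate. Finally, $\mathrm{TV}(q,p)=\mathsf E_p(1-r)_+\le\mathsf E_p(-\ell)_+\le2\sqrt\Psi$. $\square$

The same proof applies when the kernel is evaluated on features of the data. It also applies to a discriminator clipped to $[\epsilon,1-\epsilon]$ with $\epsilon\le1/6$. Clipping preserves (5) because $\log(2\epsilon)<-1/2$ and $\log(2(1-\epsilon))>1/2$.

### 3.2 Mode collapse for $\alpha>2$

For $0<u<1$, define the *star* in $\mathbb R^n$ with center $x_0=0$ and leaves $x_i=\sigma\sqrt{\log(1/u)}\,e_i$, $1\le i\le n$. The kernel equals $u$ between the center and a leaf, and $u^2$ between distinct leaves. Give each leaf data mass $w/n$ and the center mass $1-w$. A bar denotes the average over the leaves. Then

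$$(T\varphi)_0=(1-w)\varphi_0+uw\bar\varphi,\qquad(T\varphi)_i=u(1-w)\varphi_0+u^2w\bar\varphi+(1-u^2)\tfrac wn\varphi_i .$$

Consequently, for leaves $i$ and $j$,

$$V_i-V_j=\big(1+\lambda(1-u^2)\tfrac wn\big)(\varphi_i-\varphi_j),\tag{7}$$

$$\bar V-V_0=\bar\varphi-\varphi_0-\lambda(1-u)\Big[(1-w)\varphi_0+\big(u-\tfrac{1+u}n\big)w\bar\varphi\Big].\tag{8}$$

The *uniform star* has $u=1/2$ and equal mass on its $N=n+1$ points. For it, (8) becomes

$$V_0-\bar V=\gamma\bar\varphi+\beta\varphi_0,\qquad\gamma=\frac{\alpha(n-3)}{2N}-1,\qquad\beta=1+\frac\alpha N.\tag{9}$$

If $\alpha>2$, then $\gamma>0$ whenever $n>(3\alpha+2)/(\alpha-2)$. For example, 13 points suffice for $\alpha=3$.

**Theorem 2.** *Fix $\sigma>0$, $\alpha>2$ and $n>(3\alpha+2)/(\alpha-2)$. Run (3) for the original GAN on the uniform star. Put*

$$z=\frac1n\sum_{i=1}^n\log\frac{q_i}{q_0},\qquad S=\log(2N)+\frac\beta\gamma\log2 .$$

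*If $z(0)<-S$, there are $C,c>0$ such that $1-q_0(t)\le C\exp(-ce^{\gamma t})$ for all $t\ge0$.*

The basin of collapse thus contains a half-space of logits.

**Proof:** Since $|\varphi(r)|\le|\log r|$, the equation for $\log r$ has at most linear growth, and the solution is global. We have $\varphi_0\le\log2$ and

$$\varphi_i\le\log(2Nq_i)\le\log(2N)+\log(q_i/q_0).$$

By (3) and (9),

$$\dot z=\gamma\bar\varphi+\beta\varphi_0\le\gamma(z+S).$$

Hence $z(t)+S\le(z(0)+S)e^{\gamma t}$. By (7) and the monotonicity of $\varphi$, each $|\log(q_i/q_j)|$ between leaves is nonincreasing. Therefore $\log q_i\le\log(q_i/q_0)\le z+O(1)$ for every leaf. Summing over the leaves finishes the proof. $\square$

The convergence theorem of Chen et al. (2018) restricts $D$ to $[\epsilon,1-\epsilon]$. With that discriminator, the example does not depend on the choice of (3).

**Claim 1.** *Take the data and $\alpha$ of Theorem 2. Use the optimal discriminator with values in $[\epsilon,1-\epsilon]$, where $\gamma\log\frac1{2\epsilon}>\beta\log2$. Let $\theta\mapsto q_\theta$ be any smooth family of distributions on the star, trained by $\dot\theta=-\sum_iV_i\nabla_\theta q_i$. Once $q_0>1-\epsilon/N$, the mass $q_0$ never decreases.*

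**Proof:** In this region every leaf has $r_i<\epsilon$, so $D_i=1-\epsilon$ and $\varphi_i=\log(2\epsilon)$. By (7), all leaves have $V_i=\bar V$. By (9), $\bar V-V_0\ge\gamma\log\frac1{2\epsilon}-\beta\log2>0$. Since $\sum_i\nabla_\theta q_i=0$,

$$\dot\theta=(\bar V-V_0)\nabla_\theta q_0,\qquad\dot q_0=(\bar V-V_0)|\nabla_\theta q_0|^2\ge0.\qquad\square$$

In this region the algorithm performs gradient ascent on the collapsed mass. For $\alpha=0$ the same formula holds with $\bar V-V_0<0$, so standard training moves in exactly the opposite direction.

### 3.3 Intuition for the threshold

Suppose that many leaves are missing, and each has $\varphi=-L$ with $L$ large. Moving a sample from the center to a leaf gains about $L$ in the standard loss. The kernel term, however, asks for more estimated density at all leaves at once. A sample at the center supplies $u$ to each leaf, whereas a sample at one leaf supplies only $u^2$ to the others. The move therefore costs about $2\alpha(u-u^2)L$. The largest value of $u-u^2$ is $1/4$, so the cost can exceed the gain once $\alpha>2$. Theorem 1 shows that no other geometry does better. A related effect produces the extra central mode of a Gaussian mixture on a simplex (Carreira-Perpiñán and Williams, 2003).

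## 4 Variants of GANs

Call $\alpha\ge0$ *safe* for $\varphi$ if (3) has a global solution converging to $p$ for every finite data distribution, every fixed bandwidth and every positive initialization. Table 1 lists the variants of Chen et al. (2018). Each $\varphi$ is obtained by substituting their optimal discriminator into their $f_1$.

**Table 1: Safe dual step sizes.**

| Variant | $\varphi(r)$ | Safe values of $\alpha$ |
|---|---|---|
| Kullback–Leibler | $1-1/r$ | exactly $[0,2]$ |
| Reverse KL | $\log r$ | exactly $[0,2]$ |
| Squared Hellinger | $1-r^{-1/2}$ | exactly $[0,2]$ |
| Jensen–Shannon | $\log(2r/(1+r))$ | exactly $[0,2]$ |
| Pearson $\chi^2$ | $1-r^{-2}$ | a subset of $[0,2]$ |
| Approximate WGAN | $(r-1)/(2\epsilon)$ | all |
| "Other metric" | $r-1$ | all |

**Theorem 3.** *Let $\varphi$ be locally Lipschitz and strictly increasing on $(0,\infty)$, with $\varphi(1)=0$.*

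*(a) If $\varphi(0+)=-\infty$, no $\alpha>2$ is safe. If (5) also holds, the safe values are exactly $[0,2]$.*

*(b) Every $\alpha\ge0$ is safe if and only if $\varphi(r)=a(r-1)$ for some $a>0$.*

The first four rows satisfy (5) with $a=1,1,\frac12,\frac12$, so the table follows.

**Proof:** (a) Take a uniform star with $\gamma>0$ and start with equal mass on all leaves. This symmetry is preserved. By (9),

$$\dot z\le\gamma\varphi(Ne^z)+\beta\varphi(N).$$

If $z(0)$ is sufficiently negative, then $\dot z\le-1$ as long as the solution exists. The solution therefore cannot converge to $p$, where $z=0$. The second statement follows from Theorem 1.

(b) If $\varphi(r)=a(r-1)$, then (5) holds and $\mathsf E_p\varphi=0$. Inequality (6) gives $\dot\Psi\le-\mathsf E_p\varphi^2$ for every $\alpha$, and convergence follows as before.

Otherwise, there are $r'<1<r''$ at which $\varphi(r)/(r-1)$ takes different values. Choose positive weights with $w'+w''=1$ and $w'r'+w''r''=1$. Then

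$$M=w'\varphi(r')+w''\varphi(r'')\ne0 .$$

On a star, give the leaves the ratio at which $\varphi$ has the sign of $M$, with the corresponding weight as their total data mass. Give the center the other ratio and weight. This defines a probability distribution $q\ne p$, and $\bar\varphi-\varphi_0$ has the sign of $M$.

The bracket in (8) tends to $M$ as $u\to1$ and $n\to\infty$. Fix $u$ and $n$ so that it has the sign of $M$. Then some $\lambda>0$ makes (8) vanish. By (7), $V$ is constant, so $q$ is stationary and $\alpha=\lambda/2$ is not safe. $\square$

For affine $\varphi$, the kernel term is a multiple of $k*(q-p)$. This is the first variation of the squared maximum mean discrepancy (see Arbel et al., 2019). Theorem 3 shows that this is the only case in which the term can be given arbitrary weight.

## 5 Generators That Move Their Samples

One might hope that a small $\alpha$ is also safe for the transport flow. We show that it is not.

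We work with the original GAN and its exact, unclipped discriminator on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The kernel $k$ is the periodized Gaussian with a fixed bandwidth, normalized by $k(0)=1$. Let $\mathcal P$ be the set of smooth positive probability densities, with the $C^\infty$ topology.

A solution *condenses mass $M$* if there are points $y(t)$ and constants $C,\nu>0$ such that

$$\int_{B(y(t),\,Ce^{-\nu t})}q(t,x)\,dx\ge M\qquad\text{for all }t\ge0 .$$

In that case every weak limit point of $q(t)$ has an atom of mass at least $M$, and $\liminf_t\mathrm{TV}(q(t),p)\ge M$.

**Theorem 4.** *Fix $d\ge3$ and $\sigma>0$. For all $p,q(0)\in\mathcal P$ and $\alpha\ge0$, equation (4) has a unique global smooth positive solution. If $\alpha=0$, it converges to $p$ exponentially fast in total variation. In contrast:*

*(a) For every $\alpha>0$ there is an open dense set of $p\in\mathcal P$ with the following property. Every total variation neighborhood of $p$ contains a nonempty open subset of $\mathcal P$ from which the solution condenses a positive mass.*

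*(b) Suppose that $k*p$ has a nondegenerate local maximum, which holds for an open dense set of $p\in\mathcal P$. For every $\eta\in(0,1)$ and all sufficiently small $\alpha>0$, there is a nonempty open subset of $\mathcal P$ from which the solution condenses mass $1-\eta$.*

**Proof:** See Appendix 7.

The initial densities consist of a narrow smooth cluster on a smooth background. The background has too little mass, so $\varphi<0$ there, and the kernel term creates a potential well. This well contracts the cluster exponentially. The standard loss removes mass from the cluster, but in dimension at least three the rate of removal vanishes as a power of the radius. The total loss over infinite time is small. The background therefore keeps its deficit, and the well persists.

## 6 Conclusion

For natural-gradient training on finite data with an optimal discriminator, the convergence guarantee of Chen, Wang and Ge extends to their kernel algorithm up to $\alpha=2$ and no further. For the transport flow in dimension at least three, it extends to no positive $\alpha$. The counterexamples use a fixed bandwidth and chosen open sets of initializations. They do not show how often collapse occurs from a random start, or what happens when the bandwidth is annealed to zero. The transport flow in dimensions one and two, and the exact safe range of the Pearson variant, remain open.

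## 7 Appendix: Proof of Theorem 4

Throughout, $\mathsf E=\mathsf E_p$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(p)$. The kernel is real analytic, satisfies $0<k\le1$, and has positive Fourier coefficients. Thus $Tf=k*(pf)$ is self-adjoint, $0\preceq T\preceq I$, and

$$\|Tf\|_{C^j}\le C_j\,\mathsf E|f|\qquad(j\ge0).\tag{10}$$

### 7.1 Existence, and the case $\alpha=0$

Since $r\varphi'(r)=1/(1+r)$, equation (4) reads

$$p\,\partial_tr=\nabla\cdot\big(p\nabla\log(1+r)+pr\nabla U\big),\qquad U=\lambda T\varphi(r).\tag{11}$$

First regard $U$ as given. By the maximum principle, $\|\log r\|_\infty$ grows at rate at most $\|p^{-1}\nabla\cdot(p\nabla U)\|_\infty$. The equation therefore stays uniformly parabolic on bounded time intervals. By classical theory it has a unique smooth positive solution and satisfies the comparison principle (Ladyzhenskaya et al., 1968, Chapter V).

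On a short time interval, two drifts $U,U'$ give solutions with $\frac d{dt}\mathsf E|r-r'|\le C\|U-U'\|_{C^2}$. Together with (10), this makes the map $U\mapsto\lambda T\varphi(r)$ a contraction, which gives a unique local solution of the coupled system. Since $|\varphi(r)|\le|\log r|$, the maximum principle and (10) give $\|\log r(t)\|_\infty\le e^{Ct}\|\log r(0)\|_\infty$. Hence the solution is global.

If $\alpha=0$, then $\max r$ is nonincreasing and

$$\frac12\frac d{dt}\|r-1\|^2=-\mathsf E\frac{|\nabla r|^2}{1+r}\le-c\|r-1\|^2$$

by the Poincaré inequality. This proves exponential convergence.

### 7.2 A self-sustaining well

Define

$$A=I+\lambda T,\qquad h=A^{-1}1,\qquad g=\frac{Th}{\mathsf Eh}.$$

We have $\|h\|\le1$ and $\mathsf Eh=\langle1,A^{-1}1\rangle\ge1/(1+\lambda)$. So every $C^j$ norm of $g$ is bounded when $\lambda$ is bounded. From $h=1-\lambda Th$,

$$h/\mathsf Eh=1-\lambda(g-\mathsf Eg).\tag{12}$$

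**Lemma 1.** *Fix $d\ge3$, $p$, $k$, numbers $\Lambda,\kappa>0$, $m_0\in(0,1)$ and $\rho\in(0,1/4)$. There are $\delta_0,C>0$, depending only on these, with the following property. Let $0<\lambda\le\Lambda$, $m\in[m_0,1)$ and $\delta:=\lambda|\varphi(m)|\le\delta_0$. Suppose that*

$$\nabla g(y_*)=0,\qquad\nabla^2g\preceq-2\kappa I\ \text{ on }B(y_*,\rho).$$

*Then for every sufficiently small $\tau>0$ there is a nonempty open set of initial densities, all satisfying $r(0)\ge m-C\delta$, from which the solution condenses mass $1-m-2\tau$.*

**Proof:** Constants $C,c$ depend only on the fixed quantities. Put

$$\omega=\varphi'(m)=\frac1{m(1+m)},\qquad v_*=\frac\delta\omega(g-\mathsf Eg),\qquad U_*=-\delta g .$$

By (12), $\varphi(m)+\omega v_*=\varphi(m)h/\mathsf Eh$. Hence

$$\mathsf Ev_*=0,\qquad\omega\nabla v_*+\nabla U_*=0,\qquad U_*=\lambda T(\varphi(m)+\omega v_*).\tag{13}$$

Both $v_*$ and $U_*$ have $C^2$ norm at most $C\delta$.

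Let $0<\tau<\min(\delta^2,(1-m)/2)$. A radius $s_0<\rho/4$ will be chosen in Step 1. Consider the initial densities with

$$r(0)>m+v_*\ \text{ everywhere},\qquad\int_{B(y_*,s_0)}q(0)>1-m-\tau.\tag{14}$$

This set is open. It contains $p(m+v_*+\tau/2)$ plus any nonnegative smooth bump of mass $1-m-\tau/2$ supported in $B(y_*,s_0)$.

Let $(r,U)$ solve (11). Define the *background* $b$ as the solution of the first equation in (11), with this same $U$ and with $b(0)=m+v_*$. Then $\mathsf Eb=m$, and $r\ge b$ by comparison. Suppose that on an interval $[0,t_1]$,

$$|\nabla(U-U_*)|\le\frac{\kappa\rho\delta}2,\qquad\|\nabla^2(U-U_*)\|_{\rm op}\le\frac{\kappa\rho\delta}2,\qquad\frac m2\le b\le2.\tag{15}$$

We show that these inequalities are then strict.

*Step 1: the cluster keeps its mass.* Put $\nu=\kappa\delta$. By (15), $\nabla^2U\succeq\nu I$ on $B(y_*,\rho)$, and $|\nabla U(y_*)|\le\nu\rho/2$. Let $\dot y=-\nabla U(t,y)$ with $y(0)=y_*$. Inside the ball,

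$$\tfrac12\tfrac d{dt}|y-y_*|^2\le-\nu|y-y_*|^2+\tfrac{\nu\rho}2|y-y_*|,$$

so $|y-y_*|\le\rho/2$. Put $s=s_0e^{-\nu t}$ and $B_t=B(y(t),2s)$. Then $B_t\subset B(y_*,\rho)$.

Take a smooth nonincreasing $\chi$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Set $\zeta(t,x)=\chi(|x-y|/s)$. Then

$$\partial_t\zeta-\nabla U\cdot\nabla\zeta=\frac{\chi'}{s}\left[\nu|x-y|-\frac{x-y}{|x-y|}\cdot\big(\nabla U(x)-\nabla U(y)\big)\right]\ge0,$$

because $\chi'\le0$ and the bracket is nonpositive on $B_t$. Testing (11) against $\zeta$ gives

$$\frac d{dt}\int\zeta q\ \ge\int\log(1+r)\,\nabla\cdot(p\nabla\zeta)\ \ge-Cs^{-2}\int_{B_t}r^{1/4}\ \ge-Cs^{3d/4-2}\ \ge-Cs^{1/4}.$$

Here we used $\log(1+r)\le4r^{1/4}$, Hölder's inequality with $\int r\le1/\min p$, and $d\ge3$. The total loss is at most $Cs_0^{1/4}/\delta$. Choose $s_0$ so that this number and $s_0^d$ are both at most $\tau$. Then

$$\int_{B_t}q(t)\ge1-m-2\tau.\tag{16}$$

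*Step 2: the background determines the drift.* By (16),

$$\int_{B_t^c}p(r-b)=\int_{B_t^c}q-m+\int_{B_t}pb\le C\tau .$$

The integrand on the left is nonnegative. The function $\varphi$ is bounded and Lipschitz on $[m_0/2,\infty)$, and $B_t$ has volume at most $C\tau$. Therefore

$$\mathsf E|\varphi(r)-\varphi(b)|\le C\tau\le C\delta^2.\tag{17}$$

*Step 3: the background is nearly constant.* Let $v=b-m$ and $F=\nabla v/(1+b)+b\nabla U$. Then $p\,\partial_tv=\nabla\cdot(pF)$ and $\mathsf Ev=0$. By (15),

$$\tfrac12\tfrac d{dt}\|v\|^2\le-\tfrac13\|\nabla v\|^2+C\delta\|\nabla v\| .$$

The Poincaré inequality and $v(0)=v_*$ give $\|v(t)\|\le C\delta$.

We use the following case of the local boundedness theorem of Aronson and Serrin (1967). Suppose that on $\mathbb T^d\times[t-1,t]$,

$$\partial_tv=\nabla\cdot(\mathsf a\nabla v+\mathsf f)+\mathsf c\cdot(\mathsf a\nabla v+\mathsf f),\qquad\tfrac13\le\mathsf a\le1 .$$

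Then $\|v(t)\|_\infty\le C(\sup_{[t-1,t]}\|v\|_{L^2}+\|\mathsf f\|_\infty)$, where $C$ depends only on $d$ and $\|\mathsf c\|_\infty$.

For $t\ge1$, apply this with $\mathsf a=1/(1+b)$, $\mathsf f=b\nabla U$ and $\mathsf c=\nabla\log p$. For $t\le1$, the maximum principle shows that $\|v\|_\infty$ grows at rate at most $C\delta$. In both cases,

$$\|v(t)\|_\infty\le C\delta.\tag{18}$$

*Step 4: the background stays close to $m+v_*$.* Let $w=v-v_*$, so that $\mathsf Ew=0$ and $w(0)=0$. By (17), (18) and Taylor's formula, $\mathsf E|\varphi(r)-\varphi(m)-\omega v|\le C\delta^2$. With (10) and (13), this gives

$$\|U-U_*-\omega\lambda Tw\|_{C^2}\le C\delta^2.\tag{19}$$

Since $m\omega=1/(1+m)$,

$$F=m(\omega\nabla v+\nabla U)+\Big(\frac1{1+b}-\frac1{1+m}\Big)\nabla v+v\nabla U .$$

By (13), (15), (18) and (19), this has the form

$$F=m\omega\nabla Aw+R,\qquad|R|\le C\delta|\nabla w|+C\delta^2 .$$

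The operator $A$ is self-adjoint and $m\omega\ge1/2$. Testing the equation against $Aw$ therefore gives

$$\tfrac12\tfrac d{dt}\langle w,Aw\rangle\le-\tfrac12\|\nabla Aw\|^2+C(\delta\|\nabla w\|+\delta^2)\|\nabla Aw\|.\tag{20}$$

Because $\mathsf Ew=0$, the Poincaré inequality gives

$$\|w\|^2\le\langle w,Aw\rangle=\langle w,Aw-\mathsf EAw\rangle\le C\|w\|\,\|\nabla Aw\| .$$

Thus $\|w\|\le C\|\nabla Aw\|$ and $\langle w,Aw\rangle\le C\|\nabla Aw\|^2$. By (10), also $\|\nabla w\|\le\|\nabla Aw\|+C\|w\|\le C\|\nabla Aw\|$. For small $\delta_0$, (20) now implies

$$\tfrac d{dt}\langle w,Aw\rangle\le-c\langle w,Aw\rangle+C\delta^4 .$$

Since $w(0)=0$, we obtain $\|w\|\le C\delta^2$. By (19),

$$\|U-U_*\|_{C^2}\le C\delta^2.\tag{21}$$

*Conclusion.* For small $\delta_0$, estimates (18) and (21) make all inequalities in (15) strict. At $t=0$, (16) follows directly from (14), and $b=m+v_*$. So (17), (18), (19) and (21) hold at $t=0$ without assuming (15). By continuity, (15) holds for all time. Hence so does (16), which is the assertion. $\square$

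### 7.3 The well exists for generic data

For $\lambda>0$ we have $g=(1-h)/(\lambda\mathsf Eh)$. Nondegenerate local maxima of $g$ are therefore the nondegenerate local minima of $h$.

**Lemma 2.** *For each $\lambda>0$, the function $h$ has a nondegenerate local minimum for an open dense set of $p\in\mathcal P$.*

**Proof:** On each $C^j$, the operator $A$ is an injective compact perturbation of the identity. It is thus invertible, and $h$ depends smoothly on $p$. This proves openness. For density, let $y_*$ be a global minimum of $h$, and let $K$ denote convolution with $k$. Since $\mathsf Eh>0$, there are two cases.

*Case 1: $h>0$ everywhere.* Let $\psi(y)=\sum_j\big(1-\cos2\pi(y_j-y_{*j})\big)$. The operator $K$ is invertible on trigonometric polynomials. For small real $t$ and $c$, put

$$\tilde h=h+t\psi+c,\qquad\tilde p=\frac{ph-\lambda^{-1}K^{-1}(t\psi+c)}{\tilde h}.$$

Then $\tilde p$ is smooth and positive, and $\tilde h+\lambda K(\tilde p\tilde h)=1$. At $t=c=0$,

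$$\partial_c\int\tilde p=-\int\frac{\lambda^{-1}K^{-1}1+p}{h}<0 .$$

The implicit function theorem gives $c(t)\to0$ with $\int\tilde p=1$. For small $t>0$, the function $\tilde h$ associated with $\tilde p$ has a nondegenerate minimum at $y_*$.

*Case 2: $h$ has a zero.* Consider the map $p\mapsto(\nabla h(y_*),\nabla^2h(y_*))$. The derivative of $h$ in a smooth direction $f$ with $\int f=0$ is $-\lambda A^{-1}K(hf)$. Suppose that the derivative of the map is not onto. Then some nonzero distribution $J$, a combination of first and second derivatives of the point mass at $y_*$, annihilates all these functions.

The operator $A^{-1}K$ has a smooth kernel that is symmetric with respect to Lebesgue measure. Hence $\int f\,h\,A^{-1}KJ=0$ for all such $f$, so $h\cdot A^{-1}KJ$ is constant. The constant is zero because $h$ has a zero. Both factors are real analytic, since $A^{-1}f=f-\lambda K(pA^{-1}f)$. As $h\not\equiv0$, it follows that $KJ=0$. The Fourier coefficients of $k$ are nonzero, so $J=0$, a contradiction.

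The map is therefore open at $p$. For small $t>0$, it takes the value $(0,\nabla^2h(y_*)+tI)$ at densities that tend to $p$ as $t\to0$. This Hessian is positive definite. $\square$

### 7.4 Completion of the proof

For (a), fix $\lambda=2\alpha$ and take $p$ from Lemma 2. Choose $y_*$, $\kappa$ and $\rho$ from a nondegenerate local maximum of $g$. As $m\uparrow1$ we have $\delta\to0$, so Lemma 1 applies. Its initial densities satisfy

$$\mathrm{TV}(q(0),p)=\mathsf E(1-r(0))_+\le1-m+C\delta\to0,$$

and they condense mass $1-m-2\tau>0$.

For (b), the hypothesis is clearly open. It is dense because adding a small positive multiple of $\sum_j\cos2\pi(y_j-y_{*j})$ to $p$ makes a global maximum $y_*$ of $k*p$ nondegenerate. As $\lambda\to0$, we have $g\to k*p$ in every $C^j$. Hence $g$ satisfies the hypothesis of Lemma 1 with the same $\kappa$ and $\rho$ for all small $\lambda$. Take $m=m_0=\eta/2$. Then $\delta\le\delta_0$ for all sufficiently small $\alpha>0$, and Lemma 1 with $\tau\le\eta/4$ gives condensation of mass at least $1-\eta$. $\square$
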